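\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MU}{\textit{Max-Util}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lo}{\underline{w}}
\newcommand{\hi}{\overline{w}}

\title{The Complexity of Group Manipulation of\\ Utilitarian $k$-Coalitional Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer splits $n$ agents into $k$ non-empty coalitions so as to preserve as many reported friendships as possible. A group of $t$ agents who know the network may coordinate false reports. We show that, for every fixed $k$, a manipulation that is optimal for the group's total utility can be found in time $2^{O(t^2)}n^{O(1)}$, whether the group adds edges, removes edges, or does both. Within the same time we compute all the Pareto-optimal vectors of utilities that the members can guarantee. Two hardness results, both for manipulators who may add edges, mark the limits of this theorem. If $t$ is unbounded, deciding whether a manipulation exists is NP-complete. If the goal is to harm a given agent, the problem is NP-hard already for $t=2$. Finally, for fixed $k$ and total utility, groups of any size can be handled in polynomial time if they only remove edges or if they are socially aware.
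\end{abstract}

\section{Introduction}
Suppose that a teacher has to form $k$ project teams. She asks each student to name his friends, and then chooses teams that keep as many of these friendships as possible. This is the utilitarian objective, \MU, and for fixed $k$ it can be optimized in polynomial time. A student may profit from naming the wrong friends~\cite{waxman}. Students also talk to each other, and a few of them who fill in their forms together can achieve outcomes that none of them could achieve alone.

The teacher may hope that a profitable lie is hard to find. Barr, Trabelsi, Kraus, Roditty and Hazon~\cite{barr} examined this hope for a single manipulator. For \MU\ they gave an algorithm whose exponent grows with the size of a minimum cut, and they expected the problem to be hard. They left open both its complexity and the extension to several manipulators. Experience from voting suggests that hardness should appear, at the latest, with the second manipulator: the Borda rule is easy to manipulate for one voter and NP-hard for two~\cite{btt,betzler,davies}.

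We show that no constant number of manipulators makes \MU\ hard. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that finds an optimal manipulation for $t$ fully informed manipulators in time
\[
2^{O(k^2t^2)}\, n^{O(k^4)} .
\]
The exponent of $n$ does not depend on $t$, so for fixed $k$ the problem is fixed-parameter tractable (FPT) in the size of the group. The result holds for adding edges, removing edges, or both, and for the four manipulation types of~\cite{barr}, applied to the group's total utility. The algorithm also finds every Pareto-optimal trade-off between the utilities that the individual members can guarantee. The special case $t=1$ is the problem left open in~\cite{barr}.

Two hardness results, for manipulators who may add edges, show that the assumptions matter. When the size of the group is part of the input, deciding whether a manipulation exists is NP-complete for every fixed $k\ge 2$. When the manipulators want to deprive another agent of friends, two of them already face an NP-hard problem. In contrast, a group of any size can optimize its total utility in polynomial time, for fixed $k$, if it only removes edges or if it refuses to lower the social welfare.

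The second hardness result means that we cannot search through all the outcomes that a group can enforce. Our algorithm uses the fact that the manipulators want to keep their own friends. A group can enforce many outcomes only if the network has many weakly attached sets of agents, which we call pockets, that can be moved between coalitions. If an outcome places many pockets with manipulators who have few friends in them, then a much simpler report, which gives up $k-1$ pockets, is at least as good for every member. In all other outcomes, the friendships of the manipulators determine the position of almost every pocket, and the rest of the outcome can be found by listing near-minimum cuts.

\section{Preliminaries}
The social network is a directed graph $G=(A,E)$ with $n$ agents and without loops or parallel edges. An edge $(a,b)$ means that $a$ regards $b$ as a friend. We write $N(a)$ for the friends of $a$, and $N(a,X)=N(a)\cap X$. Let $2\le k\le n$, and let $\Pi_k$ be the set of partitions of $A$ into $k$ non-empty coalitions. For a partition $\cP$ with any number of parts, $\cP(a)$ is the part that contains $a$. The \emph{utility} of $a$ is $u(a,\cP)=|N(a,\cP(a))|$, and his \emph{loss} is $\ell(a,\cP)=|N(a)|-u(a,\cP)$.

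A set $M\subseteq A$ of $t\ge1$ manipulators knows $G$, and the other agents are truthful. Each manipulator controls only his outgoing edges. There are three kinds of groups: $M^+$ may only add edges, $M^-$ may only remove edges, and $M^\pm$ may do both. Utilities are always measured in $G$. We write $u(M,\cP)$ and $\ell(M,\cP)$ for the sums over the members.

\begin{definition}[Report]
A \emph{report} $w$ assigns to each unordered pair of agents the number of reported edges between them ($0$, $1$ or $2$). Let $\lo$ and $\hi$ be the reports in which the manipulators name as few and as many agents as their kind permits. The possible reports are the integer functions with $\lo\le w\le\hi$. The truthful report is denoted by $G$.
\end{definition}

Thus $\lo\le G\le\hi$, and $\lo=\hi$ on every pair without a manipulator. For disjoint sets $X$ and $Y$, let $w(X,Y)$ be the total weight between them, and let $d_w(X)=w(X,A\setminus X)$. We abbreviate $d_{\lo}$ to $d$. The \emph{cost} $c_w(\cP)$ is the total weight of the pairs that $\cP$ separates.

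\begin{definition}[\MU]
Given $w$, the organizer chooses a partition in $\Pi_k$ of maximum reported welfare, or equivalently of minimum cost. We denote this cost by $\lambda(w)$, and the set of optimal partitions by $O(w)$.
\end{definition}

Let $LB(w)$ and $UB(w)$ be the minimum and the maximum of $u(M,\cP)$ over $\cP\in O(w)$. The following notions are those of~\cite{waxman,barr}, with the group's utility in place of a single agent's.

\begin{definition}[Manipulation types]
A report $w$ is
\begin{itemize}
\item a \emph{lower bound manipulation} (LBM) if $LB(w)>LB(G)$;
\item an \emph{upper bound manipulation} (UBM) if $UB(w)>UB(G)$;
\item a \emph{weak-improvement manipulation} (WIM) if it is both an LBM and a UBM;
\item a \emph{strict-improvement manipulation} (SIM) if $LB(w)>UB(G)$.
\end{itemize}
Its \emph{improvement} is the increase in $LB$ for an LBM, in $UB$ for a UBM, and in $LB+UB$ for a WIM or an SIM.
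\end{definition}

\begin{definition}[The Group Manipulation Problem]
Given $G$, $M$, the kind of the group and a type, find a manipulation of that type with maximum improvement, or decide that there is none.
\end{definition}

Members who cannot transfer utility are interested in their individual outcomes.

\begin{definition}[The Frontier Problem]
The \emph{guarantee} of $w$ is the vector $\big(\min_{\cP\in O(w)}u(m,\cP)\big)_{m\in M}$. Given $G$, $M$ and the kind of the group, list all the Pareto-optimal guarantees, each with a report that attains it.
\end{definition}

We use two known results on listing cuts. Both algorithms are deterministic.

\begin{fact}[\cite{ks,nni}]\label{fact:cuts}
Let $\alpha\ge1$. In an undirected $n$-vertex graph with non-negative weights and a minimum cut of weight $\mu>0$, all the cuts of weight at most $\alpha\mu$ can be listed in time $n^{O(\alpha)}$.
\end{fact}

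\begin{fact}[{\cite[Section 4]{cqx}}]\label{fact:kcuts}
If $\lambda(w)>0$, then all the partitions in $\Pi_k$ of cost at most $2\lambda(w)$ can be listed in time $n^{O(k)}$.
\end{fact}

\section{Background}
Our games are additively separable hedonic games~\cite{bj} with a prescribed number of coalitions~\cite{sless}. Work on incentives in hedonic games has mostly looked for strategyproof mechanisms, at some cost in welfare (e.g.,~\cite{flammini}). Waxman et al.~\cite{waxman} determined which objectives of an optimizing organizer can be manipulated.

The closest work is that of Barr et al.~\cite{barr}. For one manipulator they proved hardness under two egalitarian objectives. For \MU\ they gave the algorithm mentioned above, and a polynomial-time algorithm for socially-aware manipulation, a notion that they introduced. We take from them the idea of a report that respects a partition. Lemma~\ref{lem:respect} and Theorems~\ref{thm:remove} and~\ref{thm:sam} adapt their arguments to groups. Alon~\cite{alon} and Mina\v{r}\'{\i}k et al.~\cite{mms} considered groups that want to stay together when the organizer only promises each agent one friend. They asked whether a successful report exists, and not how to compute an optimal one.

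Computational hardness as a barrier to manipulation goes back to Bartholdi et al.~\cite{btt}. Conitzer et al.~\cite{csl} distinguished constructive from destructive manipulation by a group of voters. For many voting rules the destructive problem is the easier one. In our setting it is the harder one.

Minimum $k$-cut is polynomial for fixed $k$~\cite{gh}. Our pockets are minimal deficient sets, which are a standard tool in connectivity augmentation and source location~\cite{wn,arata}. Armon and Zwick~\cite{az} used near-minimum cuts to solve cut problems with several criteria, with an exponent that grows with the number of criteria. Here every manipulator contributes a criterion, and the cut is chosen by another party. Gima et al.~\cite{gima} recently studied how to make a minimum cut unique by forcing or forbidding edges.

Table~\ref{tab} summarizes our results on the Group Manipulation Problem.

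\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & $M^+$ or $M^\pm$ & $M^-$\\ \hline
Parameter $t$ & FPT (T\ref{thm:main}) & P (T\ref{thm:remove})\\
Unbounded $t$ & NP-hard (T\ref{thm:many}) & P (T\ref{thm:remove})\\
Socially aware, unbounded $t$ & P (T\ref{thm:sam}) & P (T\ref{thm:sam})
\end{tabular}
\caption{Group manipulation of \MU\ for total utility and fixed $k\ge2$.}\label{tab}
\end{table}

\section{The Complexity of the Group Manipulation and the Frontier Problems}

\subsection{Hardness}
We start with groups of unbounded size.

\begin{theorem}\label{thm:many}
Fix $k\ge2$ and one of the types LBM, UBM, WIM and SIM. Deciding whether a given group $M^+$ has a manipulation of this type is NP-complete. The same holds for $M^\pm$.
\end{theorem}

The reduction is from Max Cut. A friend with few connections stays in his coalition only if enough manipulators in that coalition name him. The manipulators must therefore divide themselves evenly between two coalitions while keeping the cut between them small.

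The next theorem concerns two manipulators who act against a third agent.

\begin{theorem}\label{thm:harm}
Fix $k\ge2$. Given $G$, a group $M^+$ or $M^\pm$ of size two, an agent $v\notin M$ and a number $\kappa$, it is NP-hard to decide whether there is a report $w$ such that $\ell(v,\cP)\ge\kappa$ for every $\cP\in O(w)$. The same holds with ``some $\cP$'' in place of ``every $\cP$''.
\end{theorem}

Both proofs are in the appendix.

\subsection{Pockets and Shortcuts}
Our algorithm considers two sorts of reports. The first sort supports a chosen partition as strongly as possible.

\begin{definition}
The report $w^{\cP}$ that \emph{respects} $\cP\in\Pi_k$ equals $\hi$ on the pairs inside a coalition of $\cP$, and $\lo$ on all other pairs. We call $\cP$ \emph{enforceable} if $\cP\in O(w^{\cP})$.
\end{definition}

\begin{lemma}\label{lem:respect}
If $\cP\in O(w)$ for a report $w$, then $\cP\in O(w^{\cP})\subseteq O(w)$.
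\end{lemma}
\begin{proof}
Passing from $w$ to $w^{\cP}$ raises only weights that $\cP$ does not cut, and lowers only weights that it cuts. Hence every $\cQ\in\Pi_k$ satisfies
$c_{w^{\cP}}(\cQ)-c_{w^{\cP}}(\cP)\ge c_w(\cQ)-c_w(\cP)\ge0$,
which gives both statements.
\end{proof}

There may be exponentially many enforceable partitions. For example, if $G$ has no edges and $k=t=2$, a group $M^+$ can make any partition that separates its two members the unique optimum. The second sort of report lets us ignore most enforceable partitions.

\begin{definition}[Pocket]
A \emph{scale} is a number $\theta\in\{1,2,4,\ldots\}$ with $\theta\le n^2$. For a given scale we write $\tau=\theta/(4k)$. A non-empty set $X\subseteq A\setminus M$ is \emph{light} if $d(X)<\tau$. A \emph{pocket} is an inclusion-minimal light set.
\end{definition}

\begin{lemma}\label{lem:pockets}
Fix a scale.
\begin{enumerate}
\item[(i)] The pockets are pairwise disjoint and can be found in polynomial time.
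\item[(ii)] A set $D$ splits at most $2d(D)/\tau$ pockets.
\item[(iii)] Choose an agent $z_X$ in each pocket $X$, and let $Z$ consist of $M$ and the chosen agents. Given $Z'\subseteq Z$ and $\alpha\ge1$, the sets $D$ with $D\cap Z=Z'$ and $d(D)\le\alpha\tau$ can be listed in time $n^{O(\alpha)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If distinct pockets $X$ and $Y$ intersect, then $X\setminus Y$ and $Y\setminus X$ are non-empty proper subsets of pockets. This gives the contradiction
$2\tau\le d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)<2\tau$.

To test whether $B\subseteq A\setminus M$ contains a light set, compute a minimum cut between $a$ and $A\setminus B$ for each $a\in B$. If the test succeeds, delete agents from $B$ for as long as it still succeeds. What remains is a pocket. Repeating this outside the pockets already found yields all of them.

(ii) If $D$ splits the pocket $X$, then
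$2\lo(X\cap D,X\setminus D)=d(X\cap D)+d(X\setminus D)-d(X)>\tau$.
So the pairs inside $X$ contribute more than $\tau/2$ to $d(D)$.

(iii) In the graph with weights $\lo$, contract $Z'$ to a vertex $s$ and $Z\setminus Z'$ to a vertex $s'$. If one of these sets is empty, use a new vertex. Add an edge of weight $\tau$ between $s$ and $s'$. A cut that does not separate $s$ from $s'$ has a side that avoids $Z$. This side contains no manipulator and no pocket, so it is not light. Hence every cut has weight at least $\tau$. Each desired set $D$ gives a different cut of weight at most $(\alpha+1)\tau$, and Fact~\ref{fact:cuts} applies.
\end{proof}

\begin{definition}[Shortcut]
Let $S$ be the union of $k-1$ pockets of the same scale. The \emph{shortcut} $w_S$ is the report that equals $\lo$ on the pairs with an end in $S$, and $\hi$ on all other pairs. It \emph{dominates} $\cP$ if $u(m,\cQ)\ge u(m,\cP)$ for every $m\in M$ and every $\cQ\in O(w_S)$.
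\end{definition}

Note that $w_S$ differs from $\hi$ only on pairs between $M$ and $S$. Some pockets are unsuitable for a shortcut, because they hold the manipulators together. We identify them in advance.

Fix a scale, and call two manipulators \emph{linked} if every cut that separates them has $\hi$-weight at least $\theta/2$. This is an equivalence relation. Choose a root in each class. For every other member of the class, compute a flow of value $\theta/2$ to the root under the capacities $\hi$, and decompose it into simple paths.

\begin{definition}[Critical pocket]
A pocket $X$ is \emph{critical} if, in one of these flows, the paths that use a pair between $M$ and $X$ carry more than $\tau$ in total.
\end{definition}

A simple path uses at most $2t$ pairs that contain a manipulator, so it is counted for at most $2t$ pockets. One flow therefore makes at most $2t(\theta/2)/\tau=4kt$ pockets critical, and
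\begin{equation}\label{eq:critical}
\text{each scale has at most $4kt^2$ critical pockets.}
\end{equation}

\subsection{An FPT Algorithm}
Algorithm~\ref{alg:list} returns a list of reports. It contains all the shortcuts, and the reports that respect certain partitions. These partitions are built from $\{A\}$ in $k-1$ rounds, each of which splits one part in two by Algorithm~\ref{alg:split}.

To split a part $D$, Algorithm~\ref{alg:split} guesses the side of each manipulator $m\in D$, and an estimate $\delta_m$ of the number of friends that he loses in this split. We say that $m$ \emph{holds} a pocket $X\subseteq D$ if $|N(m,X)|>\delta_m/k$. The algorithm places each pocket on the side of the manipulators who hold it, tries a bounded number of exceptions, and completes the split by Lemma~\ref{lem:pockets}(iii). The pockets, the critical pockets and the set $Z$ are computed once for each scale.

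\begin{algorithm}[h]
\caption{\textsc{Split}$(\cR)$}\label{alg:split}
\begin{algorithmic}[1]
\FORALL{parts $D\in\cR$, scales $\theta$, and sets $M_1\subseteq M\cap D$}
\STATE $M_2\gets (M\cap D)\setminus M_1$
\FORALL{vectors $(\delta_m)_{m\in M\cap D}$ with $\delta_m\in\{0,1,2,4,8,\ldots\}$ and $\delta_m\le n$}
\STATE $\cH_i\gets$ the pockets inside $D$ that are held by a member of $M_i$, for $i=1,2$
\STATE $\cU\gets(\cH_1\cap\cH_2)\cup\{\text{critical pockets}\}$
\IF{$|\cU|\le 4kt^2+2kt+8k^3$}
\FORALL{sets $\cX$ of pockets with $|(\cX\mathbin{\triangle}\cH_1)\setminus\cU|\le14k^3$}
\STATE list the sets $D_1$ with $D_1\cap Z=M_1\cup\{z_X: X\in\cX\}$ and $d(D_1)\le2k^3\tau$
\FORALL{listed sets with $\emptyset\ne D_1\subsetneq D$}
\STATE output $\cR$ with $D$ replaced by $D_1$ and $D\setminus D_1$
\ENDFOR
\ENDFOR
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
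\caption{Candidate reports}\label{alg:list}
\begin{algorithmic}[1]
\STATE $\Gamma_1\gets\{\{A\}\}$
\FOR{$j=1,\ldots,k-1$}
\STATE $\Gamma_{j+1}\gets$ all the outputs of \textsc{Split}$(\cR)$ for $\cR\in\Gamma_j$
\ENDFOR
\RETURN $\cL=\{w^{\cP}:\cP\in\Gamma_k\}\cup\{\text{all shortcuts, at all scales}\}$
\end{algorithmic}
\end{algorithm}

We will show that every enforceable partition is in $\Gamma_k$ or is dominated by a shortcut. Fix an enforceable $\cP$. Consider the complete graph on its $k$ coalitions with the weights $\lo(C,C')$, and take a maximum-weight spanning tree. Delete the tree edges one at a time, from the lightest to the heaviest. The components of the successive forests define partitions
\[
\cR_1=\{A\},\ \cR_2,\ \ldots,\ \cR_k=\cP .
\]

For the next two lemmas, fix one step $j<k$ and write $\cR=\cR_j$. The step deletes a tree edge of weight $\omega$, and splits a part $D\in\cR$ into $D_1$ and $D_2$. Let $F$ be the forest just before the deletion, so that every edge of $F$ has weight at least $\omega$. Let $\theta$ be the largest scale with $\theta\le\max\{\omega,1\}$. All pockets below are of this scale.

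If two coalitions lie in different parts of $\cR_{j+1}$, then the tree path between them contains a deleted edge. Since the tree has maximum weight, the weight between them is at most $\omega<2\theta$. Therefore,
\begin{equation}\label{eq:small}
d(D_i)\le \frac{k^2}{4}\cdot2\theta=2k^3\tau\qquad(i=1,2).
\end{equation}

The first lemma finds a shortcut under which the manipulators lose nothing beyond their losses in $\cR$ and the pockets that they give up.

\begin{lemma}\label{lem:shortcut}
Among any $3k^2$ non-critical pockets there are $k-1$ whose union $S$ satisfies
\[
\ell(m,\cQ)\le \ell(m,\cR)+|N(m,S\cap\cR(m))|
\qquad\text{for all } m\in M \text{ and } \cQ\in O(w_S).
\]
\end{lemma}
\begin{proof}
It suffices to show that $\cQ$ keeps each $m\in M$ with all his friends in $\cR(m)\setminus S$. Whichever pockets $X_1,\ldots,X_{k-1}$ we choose, they form a partition in $\Pi_k$ together with $A\setminus S$. Its cost under $w_S$ is at most $\sum_i d(X_i)<\theta/4$. Hence
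\begin{equation}\label{eq:cheap}
d_{w_S}(S)<\theta/4\qquad\text{and}\qquad c_{w_S}(\cQ)<\theta/4\quad\text{for all }\cQ\in O(w_S).
\end{equation}
If $\omega=0$, then $\theta=1$, and $\cQ$ has cost $0$ because costs are integers. Every friend $a\notin S$ of $m$ has $w_S(m,a)=\hi(m,a)\ge1$, so $\cQ$ keeps him with $m$. We may thus assume that $\omega\ge\theta$.

\begin{claim}\label{cl:robust}
If $C\in\cP$ and $\emptyset\ne B\subsetneq C$, then $\hi(B,C\setminus B)\ge\theta/2$.
\end{claim}
\begin{proof}
Some two coalitions $C',C''$ of $\cP$ satisfy $\lo(C',C'')=\omega\ge\theta$. Split $C$ into $B$ and $C\setminus B$. Under $w^{\cP}$ this adds $\hi(B,C\setminus B)$ to the cost. The weight between $C'$ and $C''$ now lies between at most two pairs of the $k+1$ sets. Merging the heavier pair saves at least $\theta/2$ and gives a partition in $\Pi_k$. The claim follows since $\cP\in O(w^{\cP})$.
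\end{proof}

In particular, manipulators in the same coalition of $\cP$ are linked.

We now choose $S$. Form $3k$ disjoint batches of $k-1$ of the given pockets. A batch \emph{spoils} an edge $CC'$ of $F$ if more than half of $\lo(C,C')$ is on pairs with an end in the batch. Every pair meets at most two batches, so at most three batches spoil a given edge. Since $F$ has at most $k-1$ edges, some batch spoils none. Let $S$ be its union. Then
\begin{equation}\label{eq:forest}
\lo(C\setminus S,\,C'\setminus S)\ge\theta/2\qquad\text{for every edge $CC'$ of $F$.}
\end{equation}

Let $\cQ\in O(w_S)$, and let $Y$ be a coalition of $\cQ$. By~\eqref{eq:cheap}, $d_{w_S}(Y)<\theta/4$. We make three observations.
\begin{enumerate}
\item \emph{$Y$ does not separate linked manipulators.} In each flow used to define the critical pockets, discard the paths that use a pair between $M$ and $S$. No pocket in $S$ is critical, so the remaining flow has value at least $\theta/2-(k-1)\tau>\theta/4$. It is feasible for the capacities $w_S$. Hence $Y$ separates no manipulator from the root of his class.

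\item \emph{$Y$ does not split $C\setminus S$ for any $C\in\cP$.} Suppose that it does. By the first observation, one of the two sets $Y$ and $A\setminus Y$, say $Y'$, contains $M\cap C$. Then $B=C\setminus(Y'\cup S)$ is a non-empty proper subset of $C$. It avoids both $M$ and $S$, so $\hi$ and $w_S$ agree on every pair with an end in $B$. Since $C\setminus B\subseteq Y'\cup S$,
\[
\hi(B,C\setminus B)\le d_{w_S}(Y')+d_{w_S}(S)<\theta/2 ,
\]
contrary to Claim~\ref{cl:robust}.

\item \emph{For every edge $CC'$ of $F$, the sets $C\setminus S$ and $C'\setminus S$ are non-empty and lie on the same side of $Y$.} This follows from the second observation, from~\eqref{eq:forest}, and from $w_S\ge\lo$.
\end{enumerate}
The parts of $\cR$ correspond to the components of $F$. So no coalition of $\cQ$ splits $\cR(m)\setminus S$. This set contains $m$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:split}
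If no shortcut dominates $\cP$, then \textsc{Split}$(\cR_j)$ outputs $\cR_{j+1}$.
\end{lemma}
\begin{proof}
For $m\in M\cap D_i$, let $\Delta_m=|N(m,D_{3-i})|$. Since $\cP$ refines $\cR_{j+1}$,
\begin{equation}\label{eq:budget}
\ell(m,\cR)+\Delta_m=\ell(m,\cR_{j+1})\le\ell(m,\cP).
\end{equation}
Consider the iteration with the part $D$, the scale $\theta$, the sets $M_i=M\cap D_i$, and estimates that satisfy $\Delta_m/2\le\delta_m\le\Delta_m$.

Call a pocket \emph{straddling} if it meets $D$ but is contained in neither $D_1$ nor $D_2$. Such a pocket is split by $D_1$ or by $D_2$. By~\eqref{eq:small} and Lemma~\ref{lem:pockets}(ii), at most $8k^3$ pockets are straddling. Call a pocket $X\subseteq D_i$ \emph{loose} if $X\notin\cH_i$, that is, if no manipulator on its own side holds it.

\begin{claim}\label{cl:loose}
Each of $D_1$ and $D_2$ contains fewer than $3k^2$ loose non-critical pockets.
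\end{claim}
\begin{proof}
Suppose that $D_i$ contains $3k^2$ of them. Let $S\subseteq D_i$ be given by Lemma~\ref{lem:shortcut}, and let $\cQ\in O(w_S)$ and $m\in M$.
\begin{itemize}
\item If $m\notin D$, then $S\cap\cR(m)=\emptyset$, so $\ell(m,\cQ)\le\ell(m,\cR)\le\ell(m,\cP)$.
\item If $m\in D_i$, then $m$ holds no pocket in $S$, so $|N(m,S)|\le(k-1)\delta_m/k\le\Delta_m$.
\item If $m\in D_{3-i}$, then $|N(m,S)|\le|N(m,D_i)|=\Delta_m$.
\end{itemize}
In the last two cases, Lemma~\ref{lem:shortcut} and~\eqref{eq:budget} give $\ell(m,\cQ)\le\ell(m,\cP)$. Thus $w_S$ dominates $\cP$, a contradiction.
\end{proof}

Next we bound $|\cU|$. If $m\in M_i$ holds a pocket inside $D_{3-i}$, then this pocket contains more than $\Delta_m/(2k)$ of his $\Delta_m$ friends in $D_{3-i}$. So he holds fewer than $2k$ such pockets, and none if $\Delta_m=0$. Every pocket in $\cH_1\cap\cH_2$ is either straddling or held from the opposite side. Together with~\eqref{eq:critical} this gives $|\cU|\le4kt^2+2kt+8k^3$, so the iteration passes the test on $|\cU|$.

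Let $\cX$ be the set of pockets $X$ with $z_X\in D_1$. Consider a pocket $X\in(\cX\mathbin{\triangle}\cH_1)\setminus\cU$ that is not straddling. It is not critical. It meets $D$, since otherwise it would belong to neither $\cX$ nor $\cH_1$. If $X\subseteq D_1$, then $X\in\cX$ and hence $X\notin\cH_1$. If $X\subseteq D_2$, then $X\notin\cX$, hence $X\in\cH_1$, and hence $X\notin\cH_2$. In both cases $X$ is loose. By Claim~\ref{cl:loose},
\[
|(\cX\mathbin{\triangle}\cH_1)\setminus\cU|\le8k^3+6k^2\le14k^3 .
\]
So the algorithm tries $\cX$, and by~\eqref{eq:small} it lists $D_1$.
\end{proof}

Combining the lemmas gives the main result.

\begin{theorem}\label{thm:main}
For a group $M^+$, $M^-$ or $M^\pm$ of size $t$, Algorithm~\ref{alg:list} runs in time $2^{O(k^2t^2)}n^{O(k^4)}$. For every report $w$ and every $\cP\in O(w)$, its list $\cL$ contains a report $w'$ such that
\begin{enumerate}
\item[(a)] $\cP\in O(w')\subseteq O(w)$, or
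\item[(b)] $u(m,\cQ)\ge u(m,\cP)$ for all $m\in M$ and all $\cQ\in O(w')$.
\end{enumerate}
Consequently, with the \MU\ objective, the Group Manipulation Problem (for LBM, UBM, WIM and SIM) and the Frontier Problem can be solved in time $2^{O(k^2t^2)}n^{O(k^4)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:respect}, $\cP$ is enforceable. If a shortcut dominates $\cP$, then (b) holds. Otherwise, Lemma~\ref{lem:split} shows by induction that $\cR_j\in\Gamma_j$ for every $j$. Then $w^{\cP}\in\cL$, and it satisfies (a).

For the running time, let $b=2+\log_2 n$. A call to \textsc{Split} tries at most $k$ parts, $O(\log n)$ scales, $2^t$ sets $M_1$ and $b^t$ vectors of estimates. Since $t\log_2 b\le t^2+(\log_2 b)^2/4\le t^2+b$, we have $b^t\le 4n\cdot2^{t^2}$. Each choice leads to at most $2^{O(kt^2+k^3)}n^{O(k^3)}$ sets $\cX$, and each of these is handled in time $n^{O(k^3)}$ by Lemma~\ref{lem:pockets}(iii). So the time and the number of outputs of one call are $2^{O(kt^2)}n^{O(k^3)}$. There are $k-1$ rounds and $O(n^{k-1}\log n)$ shortcuts, which gives the stated bound.

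Now let $w$ be any report, and choose $\cP\in O(w)$ with $u(M,\cP)=UB(w)$. In both cases (a) and (b), we have $LB(w')\ge LB(w)$ and $UB(w')\ge UB(w)$, and the guarantee of $w'$ is at least that of $w$ in every coordinate. Hence $\cL$ contains an optimal manipulation of each type for which one exists, and a report for each Pareto-optimal guarantee.

It remains to evaluate $G$ and the reports in $\cL$. For such a report $w$ we need the minimum and the maximum over $O(w)$ of $u(M,\cdot)$, and the minimum of each $u(m,\cdot)$. If $\lambda(w)>0$, we list $O(w)$ by Fact~\ref{fact:kcuts}. If $\lambda(w)=0$, then $O(w)$ consists of the partitions that split no connected component of $w$. We try all the ways to assign the components that contain manipulators to the $k$ coalitions, and to designate one component for each coalition so that none is empty. There are at most $k^tn^k$ ways. Each remaining component then contributes independently to each of these sums, so its best or worst coalition can be chosen separately.
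\end{proof}

The proof uses only that $\lo\le G\le\hi$ and that $\lo$ and $\hi$ agree on pairs without a manipulator. It therefore also covers groups whose members have different abilities, and undirected networks under the weak-edges and strong-edges policies of~\cite{barr}.

\subsection{Removing Edges}
When the group only removes edges and cares about its total utility, its size does not matter.

\begin{theorem}\label{thm:remove}
For fixed $k$, the Group Manipulation Problem for $M^-$ can be solved in polynomial time for LBM, UBM, WIM and SIM, even when $t$ is part of the input.
\end{theorem}
\begin{proof}
Let $\lambda=\lambda(G)$. Under the truthful report the group loses at most $\lambda$ friends, so there is no manipulation if $\lambda=0$. Otherwise, let $w$ be an optimal manipulation, and let $\cP\in O(w)$ attain $UB(w)$. For each of the four types, $u(M,\cP)>LB(G)$, and hence $\ell(M,\cP)<\lambda$. By Lemma~\ref{lem:respect}, $w^{\cP}$ is an optimal manipulation too. It arises from $G$ by removing $\ell(M,\cP)$ edges. Thus $0<\lambda(w^{\cP})\le\lambda$, and
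\[
c_G(\cP)=\lambda(w^{\cP})+\ell(M,\cP)<2\lambda .
\]
By Fact~\ref{fact:kcuts} we can list the partitions $\cP$ with $c_G(\cP)<2\lambda$ and $\ell(M,\cP)<\lambda$, and compute $O(w^{\cP})$ for each of them.
\end{proof}

\section{Socially-aware Group Manipulation}
Barr et al.~\cite{barr} considered a manipulator who will not lower the social welfare. For groups with this restraint, the hardness of Theorem~\ref{thm:many} disappears.

\begin{definition}[Socially-aware manipulation]
A report $w$ is a \emph{socially-aware manipulation} (SAM) if it is an LBM and $O(w)\subseteq O(G)$. Its improvement is that of an LBM.
\end{definition}

\begin{theorem}\label{thm:sam}
For fixed $k$ and each kind of group, an optimal SAM can be found in polynomial time if one exists, even when $t$ is part of the input.
\end{theorem}
\begin{proof}
If $\lambda(G)=0$, there is no manipulation. Otherwise we list $O(G)$ by Fact~\ref{fact:kcuts}. For each $\cP\in O(G)$, Lemma~\ref{lem:respect} gives $O(w^{\cP})\subseteq O(G)$, so $LB(w^{\cP})$ can be found by scanning this list. If $w$ is an SAM and $\cP\in O(w)$, then $\cP\in O(G)$ and $O(w^{\cP})\subseteq O(w)$. So $w^{\cP}$ is an SAM that is at least as good as $w$.
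\end{proof}

\section{Conclusions and Future Work}
We classified the complexity of group manipulation of a utilitarian organizer with a fixed number of coalitions. For manipulators who know the network and want to keep their own friends, the problem is FPT in the size of the group, and so is computing their entire Pareto frontier. For manipulators who may add edges, it becomes NP-hard when the group is large, or when two of them want to harm another agent.

Our running time is a classification result and is not meant for practical use. We do not know whether the dependence on $t$ can be reduced to $2^{O(t)}$, or the exponent of $n$ to $O(k)$, as for the organizer's own problem. We also leave open whether a large group that only removes edges can efficiently decide if a given vector of individual utilities can be guaranteed. Finally, Theorem~\ref{thm:many} rests on a gain of a single friend, so approximately optimal manipulation by large groups may be easier.

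\appendix
\section{Omitted Proofs}
Both proofs apply to $M^+$ and $M^\pm$ alike. They use the fact that if $\cP,\cQ\in\Pi_k$ are distinct, then $\cQ$ splits a coalition of $\cP$.

\subsection{Proof of Theorem~\ref{thm:many}}
\noindent\textbf{Reminder of Theorem~\ref{thm:many}.} \emph{For fixed $k\ge2$ and each of the types LBM, UBM, WIM and SIM, deciding whether a given group $M^+$ (or $M^\pm$) has a manipulation is NP-complete.}

\begin{proof}
If a manipulation exists, then, as in the proof of Theorem~\ref{thm:remove}, there is one of the form $w^{\cP}$ with $\ell(M,\cP)<\lambda(G)$. This report removes fewer than $\lambda(G)$ edges, so $\lambda(w^{\cP})>0$, and it can be checked by Fact~\ref{fact:kcuts}. Hence the problem is in NP.

For hardness we reduce from Max Cut~\cite{gjs}: given a simple graph $H$ with $q$ vertices and $e$ edges, and a number $1\le\kappa\le e$, is there a cut with at least $\kappa$ edges? Adding $3e$ disjoint edges on new vertices and increasing $\kappa$ by $3e$ preserves the answer. We may therefore assume that $4\kappa-2>3e$. As in the reduction to Minimum Bisection in~\cite{gjs}, we then add $q$ isolated vertices. Now $H$ has $2q$ vertices and $e\le q^2/2$ edges, and every cut can be made balanced without changing its edges.

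\paragraph{The construction of $G$.}
Let $g=2q^4-2\kappa+1$. For each vertex $i$ of $H$ create a \emph{block} $B_i$. It consists of $g$ manipulators, one of whom is the \emph{leader}, and of two sorts of truthful agents: $k$ \emph{pendants} and $2q^3$ \emph{connectors}. The leader has an edge to every other member of his block. For $i<i'$, add a matching directed from the connectors of $B_i$ to those of $B_{i'}$. It has $2q^3-2q$ edges if $ii'$ is an edge of $H$, and $2q^3$ edges otherwise. Finally, add $k-2$ isolated truthful agents.

\paragraph{Properties of $G$.}
Call $\cP\in\Pi_k$ \emph{lossless} if $\ell(M,\cP)=0$, that is, if it splits no block. At least two coalitions of a lossless partition contain blocks, so its cost in $G$ exceeds $1$. The graph $G$ has $k-1$ components, and cutting off a pendant costs $1$. Hence $\lambda(G)=1$, and $\ell(M,\cP)=1$ for every $\cP\in O(G)$. It follows that a manipulation of any type must make some lossless partition optimal. Conversely, a report whose unique optimal partition is lossless is a manipulation of all four types.

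\paragraph{From a cut to a manipulation.}
Take a balanced cut of $H$ with at least $\kappa$ edges. Let $\cP$ consist of the two corresponding unions of $q$ blocks, and of the isolated agents as singletons. Its cost under $w^{\cP}$ is at most $2q^5-2q\kappa<gq$. Any other partition in $\Pi_k$ splits one of the two large coalitions. Each of the $gq$ manipulators in that coalition is then separated from an agent whom he names, so the cost is at least $gq$. Thus $O(w^{\cP})=\{\cP\}$.

\paragraph{From a manipulation to a cut.}
Suppose that a lossless $\cP$ is optimal under some report. By Lemma~\ref{lem:respect} it is enforceable. Let $h\ge2$ of its coalitions contain blocks, let $p$ be the smallest number of blocks in one of them, and let $s=2q-hp\ge0$.

Merge these $h$ coalitions, and turn $h-1$ pendants from a coalition with $p$ blocks into singletons. The result is in $\Pi_k$, and under $w^{\cP}$ it costs $(h-1)gp$. On the other hand, the number of pairs of blocks that $\cP$ separates is at least
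\[
\binom h2p^2+(h-1)ps=(h-1)p\,(q+s/2).
\]
Let $x$ of the separated pairs be edges of $H$. Since $\cP\in O(w^{\cP})$,
\[
2q^3(h-1)p\,(q+s/2)-2qx\le(h-1)gp ,
\]
which simplifies to
\[
(h-1)p\,(q^3s+2\kappa-1)\le2qx .
\]
As $2qx\le q^3$, we must have $s=0$. Then $p=2q/h$ and $x\ge(2\kappa-1)(h-1)/h$. For $h\ge3$ this gives $x\ge(4\kappa-2)/3>e$, which is impossible. So $h=2$ and $x\ge\kappa-\frac12$, and $H$ has a cut with at least $\kappa$ edges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:harm}}
\noindent\textbf{Reminder of Theorem~\ref{thm:harm}.} \emph{For fixed $k\ge2$, it is NP-hard to decide whether a group $M^+$ (or $M^\pm$) of size two can make a given agent $v\notin M$ lose at least $\kappa$ friends in every (or in some) optimal partition.}

\begin{proof}
Independent Set is NP-complete in cubic graphs~\cite{gj}, so by complementation Clique is NP-complete in regular graphs. Let $H$ be an $r$-regular graph on $\{1,\ldots,q\}$, and let $1\le\kappa\le r+1$ be the required clique size.

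\paragraph{The construction of $G$.}
Let $K=k(r\kappa+2)$ and $\beta=K\kappa+k\kappa(r-\kappa+1)$. Create blocks $B_0,\ldots,B_q$. Each consists of $\beta+2k$ truthful agents who are all friends of each other. Let $v\in B_0$. For each $i\ge1$ add $K$ edges from $B_0$ to $B_i$, exactly one of which leaves $v$. For each edge $ii'$ of $H$ add $k$ edges between $B_i$ and $B_{i'}$. Add a truthful agent $z$ with $\beta$ friends in $B_0$. Finally, add $k-2$ isolated truthful agents and two isolated manipulators, $m_1$ and $m_2$.

\paragraph{Properties of $G$.}
For $J\subseteq\{1,\ldots,q\}$, let $B_J=\bigcup_{i\in J}B_i$, and let $e(J)$ be the number of edges of $H$ inside $J$. Then
\[
d_G(B_J)=K|J|+k\big(r|J|-2e(J)\big).
\]
This equals $\beta$ if $J$ is a clique of size $\kappa$. It is at least $\beta+2k$ for every other $J$ of size $\kappa$. For $|J|>\kappa$ it is at least $K(\kappa+1)\ge\beta+2k$.

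\paragraph{From a clique to a report.}
Let $J$ be a clique of size $\kappa$. Let $\cP$ consist of $B_J\cup\{m_2\}$, of the isolated truthful agents as singletons, and of one coalition with everyone else. Under $w^{\cP}$ its cost is $\beta$. Any other partition in $\Pi_k$ splits one of the two large coalitions. So it splits a block, or separates a whole block from the manipulator who names it, or separates $z$ from both $B_0$ and $m_1$. Each of these costs at least $\beta+1$. Hence $O(w^{\cP})=\{\cP\}$, and $\ell(v,\cP)=\kappa$.

\paragraph{From a report to a clique.}
Let $w$ be a report, and let $\cP\in O(w)$ satisfy $\ell(v,\cP)\ge\kappa$. Making singletons of $z$ and of the isolated truthful agents costs at most $\beta+2(k-1)$, so $c_w(\cP)<\beta+2k$. Therefore $\cP$ splits no block. Let $J$ index the blocks outside the coalition of $v$. Then $|J|=\ell(v,\cP)\ge\kappa$. All the edges of $G$ between $B_J$ and its complement are reported truthfully and are cut by $\cP$, so $d_G(B_J)<\beta+2k$. Hence $J$ is a clique of size $\kappa$.
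\end{proof}

\end{document}
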